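# The lifetime of a particle filter: an information criterion and its critical exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the bootstrap particle filter stays accurate when the observations are generated by the model. Its lifetime is the first time at which the Kolmogorov error, or the relative error on the predictive likelihood, exceeds a small tolerance. We consider hidden Markov models on $\mathbb R^d$ with bounded transition densities, whose exact filter satisfies a tightness condition and forgets exponentially fast on average. The signal may be nonlinear and unstable. If the smoothing-to-predictive density ratio at the true state has a tail of index $1/\kappa$, also conditionally on the remote past, then $N$ particles last $N^{1/\kappa}$ steps, up to an arbitrarily small power of $N$. A horizon $T$ thus costs about $T^\kappa$ particles, whereas $\log T$ suffice for observation sequences compatible with the dynamics.

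We compute $\kappa$ for two classes. For bounded nonlinear perturbations of detectable linear Gaussian models, started with the steady-state covariance, $\kappa$ is a canonical correlation in $(0,1)$. In the linear case, the particles then miss the filtering distribution almost entirely at some time. For Lipschitz dynamics with bi-Lipschitz observation functions, Student state noise with $\alpha$ degrees of freedom, and Gaussian or no heavier Student observation noise, $\kappa=1+d/\alpha$.

## 1 Introduction

### 1.1 Particle filters and objectives

Let $X_t$ be a Markov chain on $\mathbb R^d$ with initial law $\eta_1$ and transitions $M_{t+1}$. Given this chain, the observations $Y_t\in\mathbb R^r$ are independent, with positive densities $g_t(X_t,\cdot)$. Write $Y_{<t}=(Y_1,\dots,Y_{t-1})$. The predictive and filtering distributions
$$\eta_t=\mathrm{Law}(X_t\mid Y_{<t}),\qquad \widehat\eta_t=\mathrm{Law}(X_t\mid Y_{<t+1})$$
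form a Feynman–Kac model with random potentials $G_t=g_t(\cdot,Y_t)$.

In the bootstrap filter, generation $t$ consists of $N$ independent draws from a law $\nu_t$. Their empirical measure is $\eta^N_t$, and weighting it by $G_t$ gives $\widehat\eta^N_t$. The sampling laws are $\nu_1=\eta_1$ and $\nu_{t+1}=\widehat\eta^N_tM_{t+1}$. The algorithm also estimates the predictive likelihood $\eta_t(G_t)$. We set
$$w_t=\frac{\eta^N_t(G_t)}{\eta_t(G_t)},\qquad \mathcal E_t=\|\eta^N_t-\eta_t\|_{\rm K}\vee\|\widehat\eta^N_t-\widehat\eta_t\|_{\rm K}\vee|w_t-1|,$$
where $\|\cdot\|_{\rm K}$ is the Kolmogorov norm. The *lifetime* at tolerance $\delta$ is
$$\tau_N(\delta)=\inf\{t\ge1:\ \mathcal E_t>\delta\}.$$

Del Moral and Gerber (2026, Theorem D) show that order $\log T$ particles keep the Kolmogorov errors small up to time $T$, even for unstable signals. For state-space models, they require the observations to follow the noiseless dynamics up to bounded errors. They point out that data generated by a linear Gaussian model violate this condition almost surely, so that their constants then depend on $T$. The purpose of this article is to find the actual relation between $N$ and $T$ for model-generated data.

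### 1.2 Main results

The relation is governed by the *information ratio*
$$\mathcal I_{s,t}=\frac{p(Y_s,\dots,Y_{t-1}\mid X_s)}{p(Y_s,\dots,Y_{t-1}\mid Y_{<s})}=\frac{p(X_s\mid Y_{<t})}{p(X_s\mid Y_{<s})},\qquad s<t. \tag{1.1}$$
It is evaluated at the true state, and its definition involves no particles. Precise versions of the following statements are in Sections 4 and 5.

**Theorem A.** *Assume the tightness and forgetting conditions (A1) and (A2). Assume that $\mathcal I_{s,t}$ has tail index $1/\kappa$ in the sense of (A3). Then, for every $\varepsilon>0$ and every $\delta>0$ small enough in terms of $\varepsilon$,*
$$\lim_{N\to\infty}\mathbb P\big(N^{1/\kappa-\varepsilon}\le\tau_N(\delta)\le N^{1/\kappa+\varepsilon}\big)=1 .$$

The lower bound comes from a non-asymptotic inequality that needs no tail assumption (Theorem 4.1).

**Theorem B.** *Consider a detectable linear model with nondegenerate Gaussian noises, a nonzero observation matrix and the steady-state initial covariance. Add any uniformly bounded measurable functions to its dynamics and to its observation function. Then Theorem A applies with $\kappa=\rho\in(0,1)$. Here $\rho$ is the largest canonical correlation, in the linear model and given $Y_{<s}$, between $X_s$ and $(Y_s,Y_{s+1},\dots)$.*

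*In the linear model itself, with probability tending to one, there is a time $t\le N^{1/\rho+\varepsilon}$ at which $\widehat\eta^N_t$ gives almost no mass to the bulk of $\widehat\eta_t$.*

For a Gaussian random walk observed in Gaussian noise of the same variance, $\rho\approx0.85$.

**Theorem C.** *Consider Lipschitz dynamics and bi-Lipschitz observation functions. Let the state noise and the initial state be Student with $\alpha$ degrees of freedom. Let the observation noise be Gaussian, or Student with at least $\alpha$ degrees of freedom. Then Theorem A applies with $\kappa=1+d/\alpha$.*

| Observations | Particles needed up to time $T$ |
|---|---|
| Compatible with the dynamics (Del Moral and Gerber, 2026) | order $\log T$ |
| Generated by the models of Theorem B | about $T^{\rho}$ |
| Generated by the models of Theorem C | about $T^{1+d/\alpha}$ |

### 1.3 Related work and novelty

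Time-uniform estimates under strong mixing go back to Del Moral and Guionnet (2001). On non-compact spaces, van Handel (2009) proves consistency of time averages under a tightness assumption. Whiteley (2013) and Douc, Moulines and Olsson (2014) control the asymptotic variance. Caffarel, Del Moral and de Montella (2024) obtain uniform $L^p$ estimates under Lyapunov conditions. None of these non-compact results concerns the largest error along a trajectory.

The closest works are Gerber (2025), who studies that largest error in a scalar model with zero observations, and Del Moral and Gerber (2026). From them we take the question and the use of the Kolmogorov norm.

For a single importance sampling step, Chatterjee and Diaconis (2018) relate the required sample size to a log-density ratio. Bickel, Li and Bengtsson (2008) study weight collapse as the dimension grows. Theorem A is a sequential counterpart of the first of these results.

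The present approach is different in three ways.

(i) *Both directions are proved.* To our knowledge, the published literature contains no matching bounds on the lifetime for non-compact models with model-generated data.

(ii) *Local errors are weighted by future likelihoods.* A bound in terms of the largest unweighted local error cannot give the exponent $\rho$ (Section 5.3).

(iii) *Rare particles are compared with rare states.* Lemma 3.2 bounds the expected contribution of rare particles by a probability under the true model.

Several tools are borrowed. The telescoping martingale is classical (Del Moral, 2004). Appendix A.4 uses the frozen ancestral line of Andrieu, Doucet and Holenstein (2010). Lemma A.1 combines the doubling of the signal used by Kleptsyna and Veretennikov (2008) with a swapping argument in the manner of Sheffield (2005).

### 1.4 Organization of the article

Section 2 gives the notation and conditions, and Section 3 the perturbation analysis. Section 4 proves Theorem A. Section 5 treats the two classes of models, with proofs in Appendix A. Section 6 lists open questions.

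## 2 Notation and definitions

Constants $c,C>0$ may change from line to line. They may depend on the model and on fixed exponents, but not on $N$, $T$ or time indices. Measures and their Lebesgue densities share a symbol. Let $\mathcal O$ be the class of indicators of the orthants $(-\infty,z]$, $z\in[-\infty,\infty]^d$, so that $\|\mu\|_{\rm K}=\sup_{f\in\mathcal O}|\mu(f)|$.

### 2.1 Normalized semigroups

Set $\bar G_t=G_t/\eta_t(G_t)$ and $\bar Q_{t+1}(x,dx')=\bar G_t(x)M_{t+1}(x,dx')$. For $s\le t$, let
$$\bar Q_{s,t}=\bar Q_{s+1}\cdots\bar Q_t,\qquad h_{s,t}=\bar Q_{s,t}(1),\qquad W_{s,t}=\prod_{s\le v<t}w_v .$$
Then $\eta_s\bar Q_{s,t}=\eta_t$ and $\mathcal I_{s,t}=h_{s,t}(X_s)$. By Bayes' formula, for every $x$ and every $\varphi=\varphi(\cdot,Y_{<t})\ge0$,
$$\mathbb E[h_{s,t}(x)\mid Y_{<s}]=1,\qquad \mathbb E\,\eta_s(h_{s,t}\varphi)=\mathbb E\,\varphi(X_s,Y_{<t}). \tag{2.1}$$
Let $\beta_{s,t}(x)\le2h_{s,t}(x)$ be the total mass of $|\bar Q_{s,t}(x,\cdot)-h_{s,t}(x)\eta_t|$.

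We add a dummy generation $0$, with $\eta^N_0=\eta_0$, $G_0=1$ and $M_1(x,\cdot)=\eta_1$. Thus $h_{0,t}=1$ and $\beta_{0,t}=0$.

Let $\mathcal F_t$ be generated by all the observations and by the generations up to $t$. For $v>s$ we have $W_{s,v}\nu_v=W_{s,v-1}\eta^N_{v-1}\bar Q_v$. Hence
$$Z_v(\varphi)=W_{s,v}\,\eta^N_v(\bar Q_{v,u}\varphi),\qquad s\le v\le u, \tag{2.2}$$
is an $(\mathcal F_v)$-martingale, with increments $W_{s,v}(\eta^N_v-\nu_v)(\bar Q_{v,u}\varphi)$. We also use the fact that, given $Y_{<t}$, the generations up to $t$ are independent of the remaining observations.

### 2.2 Conditions on the model

In the first two conditions, $0<c_0\le1\le C_0$ are constants.

**(A1)** The law $\eta_1$ has a density, the transitions $M_t$, $t\ge2$, have densities bounded by $C_0$, and $\mathbb P(\eta_t(X_t)\le1/u)\le C_0u^{-c_0}$ for all $t,u\ge1$.

**(A2)** For all $s\le t$, $\ \mathbb E\|\mathrm{Law}(X_t\mid X_s,Y_{<t})-\eta_t\|_{\rm tv}\le C_0e^{-c_0(t-s)}$.

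By (2.1), condition (A2) says that $\mathbb E\,\eta_s(\beta_{s,t})\le2C_0e^{-c_0(t-s)}$.

**(A3)** There is $\kappa\in(0,\infty)$ such that, for every $\varepsilon>0$:

**a.** $\sup_{s<t}\mathbb P(\mathcal I_{s,t}>u)\le u^{-1/\kappa+\varepsilon}$ for all large $u$;

**b.** there are $k\ge1$ and $C_1$ such that, as $u\to\infty$, uniformly in $s>j\ge C_1\log u$,
$$\mathbb P\Big(\mathbb P(\mathcal I_{s,s+k}>u\mid Y_{<s-j})\ge u^{-1/\kappa-\varepsilon}\Big)\to1 .$$

**Remark 2.1.** If the signal is exponentially $\beta$-mixing and (A2) holds, it suffices to check (A3b) without the conditioning.

To see this, put $v=s-\lfloor j/2\rfloor$. Define $\mathcal I'$ by the first ratio in (1.1), with the denominator conditioned also on $X_v$. By (A2), the two denominators, viewed as laws of $(Y_s,\dots,Y_{s+k-1})$, are at mean total variation distance $O(e^{-cj})$. So $\mathcal I'/\mathcal I_{s,s+k}\in[1/2,2]$ outside an event of probability $O(e^{-cj})$. Since $\mathcal I'$ depends only on times $\ge v$, conditioning on $Y_{<s-j}$ changes $\mathbb P(\mathcal I'>2u)$ by $O(e^{-cj})$ in mean. These errors are negligible when $C_1$ is large.

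## 3 Perturbation analysis

Fix $p\ge1$ and $N,T\ge2$, and set
$$n=NT,\qquad q=\frac{2p+6}{c_0},\qquad b=\frac{q+p+4}{c_0},\qquad \ell=\lceil b\log n\rceil,\qquad t^-=(t-\ell)\vee0 .$$

### 3.1 A deterministic perturbation bound

Given $\Delta>0$, consider two families of conditions.

- $(L_{v,t})$, for $1\le v\le t\le v+2\ell$: for all $f\in\mathcal O$ and $v\le u\le t$,
$$\big|(\eta^N_v-\nu_v)\big(\bar Q_{v,u}(fh_{u,t})\big)\big|\le\Delta\big(1+\nu_v(h_{v,t})\big).$$
- $(R_{u,t})$, for $1\le u\le t\le u+\ell$: with $s=u^-$,
$$\big|\eta^N_s\bar Q_{s,u}-\eta^N_s(h_{s,u})\,\eta_u\big|(h_{u,t})\le\Delta .$$

The first bounds the local errors and the second expresses forgetting. We call $t$ the *index* of the condition.

**Lemma 3.1.** *Let $\Delta\le1/(120\ell^2)$, and suppose that all the conditions of index at most $T'$ hold. Then, for $u\le t\le(u+\ell)\wedge T'$ and $f\in\mathcal O$,*
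$$|(\eta^N_u-\eta_u)(fh_{u,t})|\le30\,\ell\Delta .$$

*Proof.* We use induction on $u$. Since $w_v=\eta^N_v(h_{v,v+1})$, the induction hypothesis gives $|w_v-1|\le1/(4\ell)$ for $v<u$. With $s=u^-$, it follows that $W_{s,v}\in[1/2,2]$ for $s\le v\le u$.

In the notation (2.2), condition $(L_{v,t})$ gives
$$|Z_v(fh_{u,t})-Z_{v-1}(fh_{u,t})|\le\Delta\big(2+Z_{v-1}(h_{u,t})\big). \tag{3.1}$$
In particular, $2+Z_v(h_{u,t})$ changes by a factor in $[1-\Delta,1+\Delta]$ at each step.

Take first $t=u$. As $Z_u(1)=W_{s,u}\le2$, we get $Z_s(1)\le3$. For general $t$, condition $(R_{u,t})$ gives
$$|Z_s(fh_{u,t})-Z_s(1)\,\eta_u(fh_{u,t})|\le\Delta .$$
Since $\eta_u(h_{u,t})=1$, this yields $Z_s(h_{u,t})\le4$. The right side of (3.1) is therefore at most $7\Delta$.

Summing (3.1) for $fh_{u,t}$ and for the constant function $1$, we obtain
$$|Z_u(fh_{u,t})-Z_u(1)\,\eta_u(fh_{u,t})|\le15\ell\Delta .$$
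Division by $Z_u(1)\ge1/2$ completes the induction. ∎

### 3.2 From the particles to the hidden state

Assume (A1) and (A2). Let $D_t=\{x:\eta_t(x)\ge n^{-q}\}$, with $D_0=\mathbb R^d$. Let $\chi$ be the first $t$ such that generation $t$ has a particle outside $D_t$. On $D_s$ we have $\nu_s\le C_0n^q\eta_s$. Hence, for $s=t^-$,
$$\mathbb E\,\eta^N_s(1_{D_s}\beta_{s,t})\le2C_0^2\,n^qe^{-c_0\ell}\le Cn^{-p-4}. \tag{3.2}$$

For $a_1,a_2\ge1$ and $s=t^-$, define
$$E_t(a_1,a_2)=\{\chi>s,\ \ W_{s,t}\ge1/a_1,\ \ \eta^N_s(h_{s,t})\le a_2\}.$$

**Lemma 3.2.** *Let $\psi(x)\ge0$ depend on the observations, with $\mathbb E[\psi(x)\mid Y_{<t}]\le1$ for every $x$. Then*
$$\mathbb E\big[1_{E_t(a_1,a_2)}\,\nu_t(\psi)\big]\le a_1a_2\,\mathbb E\,\eta_t(\psi)+Ca_1n^{-p-4}.$$

*Proof.* By conditional independence, we may replace $\psi$ by its conditional mean given $Y_{<t}$, so that $\psi\le1$. Let $E'=\{\chi>s,\ \eta^N_s(h_{s,t})\le a_2\}\in\mathcal F_s$. By (2.2), the left side is at most
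$$a_1\mathbb E[1_{E'}W_{s,t}\nu_t(\psi)]=a_1\mathbb E[1_{E'}\,\eta^N_s\bar Q_{s,t}\psi].$$
On $E'$ we have $\eta^N_s\bar Q_{s,t}\psi\le a_2\eta_t(\psi)+\eta^N_s(1_{D_s}\beta_{s,t})$. Now apply (3.2). ∎

The next lemma shows that accurate likelihoods keep all the particles in the sets $D_t$. Put $\sigma_\delta=\inf\{t:|\log w_t|>\delta\}$.

**Lemma 3.3.** *If $\delta\le1/b$, then $\mathbb P(\chi\le\sigma_\delta\wedge(T+1))\le Cn^{-p}$.*

*Proof.* Let $s=t^-$. On $\{\chi=t\le\sigma_\delta\}$ we have $W_{s,t}\ge1/(en)$. By (2.1) and Markov's inequality, $\eta^N_s(h_{s,t})>n^{p+2}$ has probability at most $n^{-p-2}$. Lemma 3.2 with $\psi=1_{D_t^c}$, together with (A1), gives
$$\mathbb P(\chi=t\le\sigma_\delta)\le n^{-p-2}+CN\big(n^{p+3-c_0q}+n^{-p-3}\big)\le Cn^{-p-2}.$$
Sum over $t\le T+1$. ∎

## 4 Error bounds for particle filters

### 4.1 High-probability trajectory bounds

**Theorem 4.1.** *Assume (A1) and (A2), and let $p\ge1$. There is $C$ such that, whenever $N,T\ge2$, $K\ge1$, $\delta\in(0,1)$ and $N\ge CK\delta^{-2}\log^5(NT)$,*
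$$\mathbb P\Big(\max_{t\le T}\mathcal E_t>\delta\Big)\le\frac{C\log^3(NT)}{\delta}\sum_{s\le T}\ \sup_{t>s}\mathbb P(\mathcal I_{s,t}>K)+\frac{C}{(NT)^p}.$$

*Proof.* Take $\Delta=\delta/(120\ell^2)$, so that $1/\Delta\le C\sqrt N$. Let $\tau$ be the smallest index of a condition $(L)$ or $(R)$ that fails. Since $\widehat\eta^N_t(f)=\eta^N_t(fh_{t,t+1})/w_t$, Lemma 3.1 shows that $\max_{t\le T}\mathcal E_t\le\delta$ on $\{\tau>T+1\}$.

The same lemma gives $\sigma_{1/b}\ge\chi$ on $\{\chi<\tau\}$. By Lemma 3.3, it remains to bound $\sum_{t\le T+1}\mathbb P(\tau=t\le\chi)$.

*Step 1: the conditions $(R)$.* By (2.1), (3.2) and Markov's inequality,
$$\mathbb P\big((R_{u,t})\text{ fails},\ \chi\ge t\big)\le Cn^{-p-4}/\Delta .$$

*Step 2: large values of $h_{v,t}$.* Split each function in $(L_{v,t})$ according to whether $h_{v,t}>K$. The part where this holds is at most $\psi=h_{v,t}1\{h_{v,t}>K\}$, which vanishes if $t=v$.

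If $t>v$, then Lemma 3.1 with $T'=v$ shows that $\{\tau=t\le\chi\}\subset E_v(2,2)$. The latter event belongs to $\mathcal F_{v-1}$, and $\mathbb E\,\eta_v(\psi)=\mathbb P(\mathcal I_{v,t}>K)$. So Lemma 3.2 gives
$$\mathbb P\Big((\eta^N_v+\nu_v)(\psi)>\frac\Delta2,\ \tau=t\le\chi\Big)\le\frac C\Delta\Big(\mathbb P(\mathcal I_{v,t}>K)+n^{-p-4}\Big).$$

*Step 3: small values of $h_{v,t}$.* Condition on $\mathcal F_{v-1}$, fix $u$, and put $m=\nu_v(h_{v,t})$. The function
$$\varphi_f=1\{h_{v,t}\le K\}\,\bar Q_{v,u}(fh_{u,t})$$
is increasing in $f$, is at most $K$, and satisfies $\nu_v(\varphi_f^2)\le Km$.

The map $f\mapsto\nu_v(\varphi_f)$ is an absolutely continuous measure of mass at most $m$. Cut each axis at quantiles of this measure. This gives at most $(C/\Delta)^d$ orthants, such that every orthant lies between two of them whose masses differ by at most $\Delta m/4$.

Apply Bernstein's inequality to each of these orthants, at level $\Delta(1+m)/4$. Outside an event of probability $2(C/\Delta)^de^{-cN\Delta^2/K}$,
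$$\sup_{f\in\mathcal O}|(\eta^N_v-\nu_v)(\varphi_f)|\le\Delta(1+m)/2 .$$
By the hypothesis on $N$, this probability is below any prescribed negative power of $n$.

Summing the three bounds over the indices proves the theorem. ∎

### 4.2 The lifetime

**Theorem 4.2.** *Assume (A1)–(A3), and let $\varepsilon\in(0,1/\kappa)$. There are $\gamma,\delta>0$ such that, as $N\to\infty$:*

*(i) $\mathbb P\big(\tau_N(N^{-\gamma})>N^{1/\kappa-\varepsilon}\big)\to1$;*

*(ii) $\mathbb P\big(\sigma_\delta\le N^{1/\kappa+\varepsilon}\big)\to1$.*

Since $\tau_N(\delta/2)\le\sigma_\delta$ for $\delta\le1$, Theorem A follows.

*Proof.* For (i), apply Theorem 4.1 with $T=\lceil N^{1/\kappa-\varepsilon}\rceil$, $K=N^{1-3\gamma}$ and tolerance $N^{-\gamma}$. By (A3a), the bound is at most $N^{-\varepsilon+O(\gamma)}+o(1)$.

We turn to (ii). Let $T=\lfloor N^{1/\kappa+\varepsilon}\rfloor$, let $\gamma$ be small in terms of $\varepsilon$ and $\kappa$, and set
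$$\Theta=N^\gamma,\qquad \Gamma=N^{\varepsilon/2},\qquad u=4N\Theta .$$
Take $k$ and $C_1$ from (A3b), with $\gamma$ in place of $\varepsilon$. Choose $p$ so large that $\ell\ge C_1\log u$ and $n^{-p}\le(N\Gamma)^{-1/\kappa}$. Then choose $\delta\le1/b$ so small that $e^{2\delta\ell}\le\Theta$ for large $N$. Write $\sigma=\sigma_\delta$.

Consider a block of times
$$s_0<s_1=s_0+\ell<s=s_0+2\ell<t=s+k\le s_0+3\ell\le T .$$

*Step 1: a bound for fixed observations.* In this step, probabilities and expectations are conditional on $\mathcal F_{s_1-1}$, and we assume $\sigma\ge s_1$. Put $\nu=\nu_{s_1}$ and $a=\mathbb P(\sigma<t)$, and let
$$\mu_0=\nu\bar Q_{s_1,s}\big(h_{s,t}1\{h_{s,t}>u\}\big),\qquad \mu_1=\sum_{s_1\le v<t}\nu\bar Q_{s_1,v}\big(h_{v,t}1\{h_{v,t}>N\Gamma\}\big).$$
Call a path $(x_{s_1},\dots,x_{t-1})$ *selected* if $h_{s,t}(x_s)>u$ and $h_{v,t}(x_v)\le N\Gamma$ for all $v$.

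The quantity $W_{s_1,t}=W_{s_1,t-1}\eta^N_{t-1}(\bar G_{t-1})$ is a sum over the particles of generation $t-1$. Let $\mathsf A$ be the part of this sum coming from particles whose ancestral line is selected. Let $\mathsf A_v$ be its conditional mean given the system, with its genealogy, up to generation $v$.

Apply (2.2) on path space. It gives $\mu_0-\mu_1\le\mathbb E\,\mathsf A\le\mu_0$. It also shows that $\mathsf A_v$ is $W_{s_1,v}$ times an average of $N$ conditionally independent variables with values in $[0,N\Gamma]$. On $\{\sigma\ge v\}$, the conditional variance of $\mathsf A_v$ is therefore at most $\Theta\Gamma\,\mathsf A_{v-1}$. With $\Xi=2\ell\Theta\Gamma$, we obtain
$$\mathbb E\,\mathsf A_{\sigma\wedge(t-1)}^2\le\mu_0^2+\Xi\mu_0 . \tag{4.1}$$

On $\{\sigma\ge t\}$ we have $W_{s,t}\le\Theta$. Also, $\mathsf A=0$ unless some particle of generation $s$ has $h_{s,t}>u$. Hence
$$\mathbb E[\mathsf A;\,\sigma\ge t]\le\Theta N\,\mathbb E\big[W_{s_1,s}\,\eta^N_s(h_{s,t}>u)\big]\le\frac{\Theta N\mu_0}u=\frac{\mu_0}4 .$$
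By optional stopping, $\mathbb E[\mathsf A_\sigma;\,\sigma<t]\ge3\mu_0/4-\mu_1$. If $\mu_1\le\mu_0/4$, then (4.1) and the Cauchy–Schwarz inequality give $a\ge\mu_0/(4\mu_0+4\Xi)$. In all cases,
$$8\Xi a\ge(\mu_0\wedge1)-4\mu_1 .$$

Now put
$$m=\nu(h_{s_1,s}),\qquad \pi=\eta_s\big(h_{s,t}1\{h_{s,t}>u\}\big),\qquad \zeta=|\nu\bar Q_{s_1,s}-m\eta_s|(h_{s,t}),$$
so that $\mu_0\ge m\pi-\zeta$. We have $m=\mathbb E\,W_{s_1,s}$, and $W_{s_1,s}\ge1/\Theta$ on $\{\sigma\ge t\}$. If $m<1/(2\Theta)$, Markov's inequality thus gives $a\ge1/2$. Whatever the value of $m$,
$$8\Xi a\ge\frac{\pi}{2\Theta}-\zeta-4\mu_1 . \tag{4.2}$$

*Step 2: averaging over the observations.* Let $E$ be the event on which
$$\sigma\ge s_1,\qquad \chi>s_0,\qquad \eta^N_{s_0}(h_{s_0,s_1})\le\Theta,\qquad \mathbb P(\mathcal I_{s,t}>u\mid Y_{<s_1})\ge u^{-1/\kappa-\gamma}.$$
It depends only on $Y_{<s_1}$ and on the generations before $s_1$, and it is contained in $E_{s_1}(\Theta,\Theta)$. By Lemma 3.3, (2.1) and (A3b), $\mathbb P(E)\ge\mathbb P(\sigma>T)-o(1)$, uniformly in $s_0$.

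By (2.1), $\mathbb E[1_E\pi]\ge u^{-1/\kappa-\gamma}\,\mathbb P(E)$. By (2.1) and Lemma 3.2 with $\psi=\beta_{s_1,s}/2$,
$$\mathbb E[1_E\zeta]\le\mathbb E[1_E\,\nu(\beta_{s_1,s})]\le C\Theta^2n^{-p}.$$
Lemma 3.2 also applies to each term of $\mu_1$, and (A3a) gives
$$\mathbb E[1_E\mu_1]\le C\ell\,\Theta^2(N\Gamma)^{-1/\kappa+\gamma}.$$

For small $\gamma$, the last two bounds are $o(p_*)$, where $p_*=u^{-1/\kappa-\gamma}/(2\Theta)$. So (4.2) yields
$$\mathbb P(s_1\le\sigma<t)\ge\frac{p_*}{8\Xi}\big(\mathbb P(\sigma>T)-o(1)\big).$$
Sum this over $\lfloor T/(3\ell)\rfloor-1$ disjoint blocks. The left sides add up to at most one, while $Tp_*/(\ell\,\Xi)\ge N^{\varepsilon/2-O(\gamma)}\to\infty$. Therefore $\mathbb P(\sigma>T)\to0$. ∎

## 5 Two classes of state-space models

### 5.1 The models and the assumptions

Consider
$$X_{t+1}=F_{t+1}(X_t)+V_{t+1},\qquad Y_t=H_t(X_t)+U_t,$$
where $X_1$ and the i.i.d. sequences $V_{t+1}$ and $U_t$ are independent. The noise densities are denoted by $p_V$ and $p_U$.

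**(P1)** The noises are centered Gaussian, with positive definite covariances $\Sigma_V$ and $\Sigma_U$. There is a detectable pair of matrices $(B,A)$, with $A\ne0$, such that $F_t(x)-Bx$ and $H_t(x)-Ax$ are measurable and bounded uniformly in $(t,x)$. Finally $X_1\sim\mathcal N(m_1,P)$, where $P$ is the stabilizing solution of
$$P=BPB^\top-BPA^\top S^{-1}APB^\top+\Sigma_V,\qquad S=APA^\top+\Sigma_U .$$

With $K_\infty=BPA^\top S^{-1}$, the matrix $L=B-K_\infty A$ has spectral radius less than one (Anderson and Moore, 1979). Define
$$O_k=\sum_{0\le j<k}(L^\top)^jA^\top S^{-1}AL^j,\qquad \rho_k=\lambda_{\max}(PO_k)^{1/2},\qquad \rho=\lim_{k\to\infty}\rho_k . \tag{5.1}$$

**(P2)** For some $L_0$, every $F_t$ is $L_0$-Lipschitz and every $H_t$ is $L_0$-bi-Lipschitz. The density $p_V$ is multivariate Student with $\alpha>0$ degrees of freedom, and $X_1\sim p_V$. The density $p_U$ is nondegenerate Gaussian, or Student with at least $\alpha$ degrees of freedom.

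Neither condition requires stable dynamics, and (P1) allows $r<d$.

### 5.2 Critical exponents

**Theorem 5.1.** *Conditions (A1)–(A3) hold:*

*(i) under (P1), with $\kappa=\rho\in(0,1)$;*

*(ii) under (P2), with $\kappa=1+d/\alpha$.*

*Proof.* See Appendices A.1–A.3. ∎

The failure found in Theorem 4.2(ii) concerns the likelihood. In the linear model, the filtering distribution is lost on the same time scale.

**Theorem 5.2.** *Assume (P1) with $F_t(x)=Bx$ and $H_t(x)=Ax$. Let $R,\theta,\varepsilon>0$, and let $\mathcal B_t$ be the ball of radius $R$ around the mean of $\widehat\eta_t$. Then*
$$\lim_{N\to\infty}\mathbb P\big(\widehat\eta^N_t(\mathcal B_t)\le\theta\ \text{ for some }t\le N^{1/\rho+\varepsilon}\big)=1 .$$

*Proof.* See Appendix A.4. ∎

The indicator of a cube is a signed sum of $2^d$ orthant indicators. So in the linear model the Kolmogorov error alone has lifetime $N^{1/\rho+o(1)}$, at every tolerance $\delta<2^{-d}$.

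### 5.3 Discussion

Take $d=r=1$ and $A=B=\Sigma_U=\Sigma_V=1$. Then $P=(1+\sqrt5)/2$ and $\lim_kO_k=1/\sqrt5$, so
$$\rho=\Big(\frac{1+\sqrt5}{2\sqrt5}\Big)^{1/2}\approx0.85 .$$

This example shows why local errors must be weighted. The variables $\sup_x\bar G_t(x)$ are independent and distributed as $\sqrt S\,e^{Z^2/2}$, with $Z$ standard normal. With probability tending to one, one of the first $T$ exceeds $T^{1-\varepsilon}$. At that time, move a mass $\Delta=T^{-1+2\varepsilon}$ of $\eta_t$ to the maximizer. After the update, this atom has mass close to one.

The constant in a bound $C\Delta\log(1+1/\Delta)$ valid for arbitrary perturbations must therefore be at least $T^{1-o(1)}$. With $\Delta$ of order $N^{-1/2}$, such a bound is informative only for $N\ge T^{2-o(1)}$.

## 6 Concluding remarks

Three questions remain open.

First, the lifetime is determined only up to small powers of $N$, and the constants depend on the dimension. A limit law for $\tau_N$ would need finer estimates.

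Second, for nonlinear models the failure is proved for the predictive likelihood. We do not know whether Theorem 5.2 extends to all of (P1) and (P2).

Third, we have not computed $\kappa$ for Gaussian noise with an unbounded Lipschitz nonlinearity.

## Appendix A. Proofs of the results in Section 5

### A.1 Tightness and forgetting

We use two simple estimators of $X_t$: a function $\widehat x_t$ of $Y_{<t+1}$ and a function $\bar x_t$ of $Y_{<t}$.

Under (P1), both equal the linear predictor $m_t$, defined by $m_{t+1}=Lm_t+K_\infty Y_t$. Its error $e_t=X_t-m_t$ satisfies
$$e_{t+1}=Le_t+V_{t+1}-K_\infty U_t+O(1). \tag{A.1}$$

Under (P2), let $\widehat x_t$ minimize $|Y_t-H_t(x)|$, and let $\bar x_t=F_t(\widehat x_{t-1})$. Set $\bar x_1=0$, $V_1=X_1$ and $U_0=0$. Then
$$|X_t-\widehat x_t|\le2L_0|U_t|,\qquad |X_t-\bar x_t-V_t|\le2L_0^2|U_{t-1}| . \tag{A.2}$$

In both cases, integrating $\eta_t$ over the ball of radius $R$ around $\bar x_t$ gives
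$$\mathbb P(\eta_t(X_t)\le1/u)\le CR^d/u+\mathbb P(|X_t-\bar x_t|>R).$$
The last term is at most $Ce^{-cR^2}$ under (P1), and at most $CR^{-\alpha}$ under (P2). This proves (A1). Under (P2), the choice $R=u^{1/(d+\alpha)}$ gives
$$\mathbb P(\eta_t(X_t)\le1/u)\le Cu^{-\alpha/(d+\alpha)} . \tag{A.3}$$

**Lemma A.1.** *Condition (A2) holds under (P1) and under (P2).*

*Proof.* There is a function $\phi$ increasing to infinity such that
$$\mathbb E\exp\sum_{s\le v<t}\phi(|X_v-\widehat x_v|)\le C^{t-s}.$$
Under (P2), take $\phi(x)=\frac\alpha2\log(1+x)$ and use (A.2). Under (P1), take $\phi(x)=x$. By (A.1), the sum is then at most $C(t-s)$ plus a weighted sum of norms of independent Gaussian vectors. The weights are bounded and add up to at most $C(t-s)$.

Given $Y_{<t}$, let $(X'_1,\dots,X'_t)$ be an independent copy of $(X_1,\dots,X_t)$, with state noises $V'_v$. Call $v$ *good* if
$$|X_v-\widehat x_v|,\quad|X'_v-\widehat x_v|,\quad|V_{v+1}|,\quad|V'_{v+1}|$$
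are all at most $R$. The pairs $(X,Y)$ and $(X',Y)$ have the same law. For large $R$, Chernoff's bound thus shows that at least half of the times in $[s,t)$ are good, outside an event of probability $4e^{-(t-s)}$.

At a good time, the four transition densities from $\{X_v,X'_v\}$ to $\{X_{v+1},X'_{v+1}\}$ lie in $[c,C]$. This is because $|F_{v+1}(x)-F_{v+1}(x')|\le C(1+|x-x'|)$.

Now condition on $Y_{<t}$ and on all the unordered pairs $\{X_v,X'_v\}$. Two consecutive pairs can be matched in two ways. These matchings are conditionally independent, and each has probability proportional to a product of two transition densities. At a good time, both matchings have probability at least some $c_1>0$.

Let $n_*$ count the times in $[s,t)$ at which both matchings have probability at least $c_1$. Exchanging $X_t$ and $X'_t$ amounts to changing the parity of the matchings between $s$ and $t$. The bias of this parity is the product of the individual biases. So the conditional laws of $(X_s,X_t)$ and $(X_s,X'_t)$ are within $(1-2c_1)^{n_*}$ in total variation.

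The left side of (A2) is the total variation distance between the laws of $(Y_{<t},X_s,X_t)$ and $(Y_{<t},X_s,X'_t)$. It is therefore at most $\mathbb E(1-2c_1)^{n_*}\le Ce^{-c(t-s)}$. ∎

### A.2 Condition (A3) under (P1)

Write $|x|^2_\Sigma=x^\top\Sigma^{-1}x$.

*The linear model.* Here the law of $(X_1,\dots,X_t)$ given $Y_{<t}$ has density proportional to $\exp(-|\mathsf Dx-\mathsf y|^2/2)$. The vector $\mathsf Dx-\mathsf y$ lists the whitened residuals, and
$$|\mathsf Dx|^2=|x_1|^2_P+\sum_{v<t}\big(|x_{v+1}-Bx_v|^2_{\Sigma_V}+|Ax_v|^2_{\Sigma_U}\big).$$
We have $x_{v+1}=Lx_v+K_\infty Ax_v+(x_{v+1}-Bx_v)$, and $L$ is stable. So the spectrum of $\mathsf D^\top\mathsf D$ lies in an interval $[c,C]$ that does not depend on $t$.

The inverse of a banded matrix with such a spectrum decays exponentially off the diagonal (Demko, Moss and Smith, 1984). The posterior covariance $\Sigma=(\mathsf D^\top\mathsf D)^{-1}$ thus satisfies
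$$cI\preceq\Sigma\preceq CI,\qquad \|\Sigma_{vw}\|\le Ce^{-c|v-w|}. \tag{A.4}$$

The innovations $\iota_v=Y_v-Am_v$ are independent $\mathcal N(0,S)$ vectors. We use the fixed-point smoothing formulas (Anderson and Moore, 1979, Chapter 7). Given $Y_{<t}$, the error $e_s$ is Gaussian with mean $Pb_{s,t}$ and covariance $P-PO_{t-s}P$, where
$$b_{s,t}=\sum_{0\le j<t-s}(L^\top)^jA^\top S^{-1}\iota_{s+j}.$$
Hence $\rho$ is the canonical correlation described in Theorem B. By (A.4) we have $\rho<1$, and $\rho>0$ because $A\ne0$. Moreover,
$$\log h_{s,t}(m_s+e)=J_{s,t}(e,\iota)+O(1),\qquad J_{s,t}(e,\iota)=\tfrac12|e|^2_P-\tfrac12|e-Pb_{s,t}|^2_{P-PO_{t-s}P}. \tag{A.5}$$

Let $\lambda_i^2$ be the nonzero eigenvalues of $PO_{t-s}$. In canonical coordinates, $J_{s,t}(e_s,\iota)$ is a sum of independent terms $(\xi_i^2-\xi_i'^2)/2$. Here $\xi_i$ and $\xi_i'$ are standard normal with correlation $(1-\lambda_i^2)^{1/2}$. Factoring each difference of squares gives
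$$J_{s,t}(e_s,\iota)=\sum_i\lambda_iZ_iZ'_i, \tag{A.6}$$
where the $Z_i,Z'_i$ are independent standard normal linear functions of $(e_s,\iota)$. It follows that
$$\sup_{s<t}\mathbb E\,e^{aJ_{s,t}}<\infty\quad\text{for }0<a<1/\rho,\qquad\quad \mathbb P(J_{s,s+k}>x)\ge e^{-x/\rho_k-o(x)} . \tag{A.7}$$

*The nonlinear model.* Let $\mathcal I^\circ_{s,t}$ be the information ratio of the linear model driven by the same noises.

**Lemma A.2.** *For every $p$ there is $C$ such that, for all $\Lambda\ge2$ and $s<t$,*
$$\mathbb P\big(|\log\mathcal I_{s,t}-\log\mathcal I^\circ_{s,t}|>C\Lambda^{3/2}\big)\le Ce^{-p\Lambda^2}.$$

*Proof.* Fix $t\ge s$. Let $\pi$ be the law of $(X_1,\dots,X_t)$ given $Y_{<t}$. Let $\pi^\circ$ be the Gaussian law that the linear formula assigns to the same observations, and let $x^\circ$ be its mean.

We have $X-x^\circ=\Sigma\mathsf D^\top(\mathsf DX-\mathsf y)$. Each block of $\mathsf DX-\mathsf y$ is a whitened noise plus a bounded term. By (A.4), $X_v-x^\circ_v$ is within $O(1)$ of its value in the linear model driven by the same noises.

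Put $j=\lceil\Lambda^{1/2}\rceil$ and $z=(x_{s-j},x_{s+j})$, omitting any index outside $[1,t]$. Let $\mathcal Z$ be the set of $z$ within $C'\Lambda$ of the corresponding coordinates of $x^\circ$. For large $C'$, the following hold outside an event of probability $Ce^{-p\Lambda^2}$:

- the norm of $X_s-x^\circ_s$, and those of the noises in $[s-j,s+j]$, are at most $C'\Lambda$;
- $(X_{s-j},X_{s+j})\in\mathcal Z$;
- $\pi(\mathcal Z)\ge1/2$ and $\pi(\mathcal Z\mid x_s=X_s)\ge1/2$.

The last point follows from the second by Markov's inequality. We work on this event, and take $x=X_s$ and $z\in\mathcal Z$.

By (A.4), the densities of $x_s$ satisfy $\pi^\circ(x\mid z)=e^{O(1)}\pi^\circ(x)$.

Next, $\pi^\circ(x\mid z)$ is a ratio of two Gaussian integrals of $e^{-\mathsf Q}$, each over $O(j)$ variables. Here $\mathsf Q$ is half the sum of the squared residuals in the window. In both integrals $\min\mathsf Q\le Cj\Lambda^2$, as one sees by evaluating $\mathsf Q$ along the true path.

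The density $\pi(x\mid z)$ is the same ratio with each residual changed by $O(1)$. This changes $\mathsf Q$ by at most
$$C(\sqrt{j\mathsf Q}+j)\le\mathsf Q/\Lambda+Cj\Lambda .$$
Multiplying $\mathsf Q$ by $1\pm1/\Lambda$ changes each integral by a factor $\exp O((j+\min\mathsf Q)/\Lambda)$. Therefore $\pi(x\mid z)=e^{O(j\Lambda)}\pi^\circ(x)$.

Finally,
$$\pi(x)\,\pi(\mathcal Z\mid x)=\int_{\mathcal Z}\pi(x\mid z)\,\pi(dz),$$
so $\pi(X_s)=e^{O(j\Lambda)}\pi^\circ(X_s)$. Also, $\log\pi^\circ(X_s)$ is within $O(\Lambda)$ of its value in the linear model. Apply this to the numerator of the second ratio in (1.1), and with $t=s$ to its denominator. ∎

Take $\Lambda^2=\log u$ and $p$ large. Lemma A.2 and the first part of (A.7) give (A3a).

For (A3b), fix $k$ with $1/\rho_k<1/\rho+\varepsilon/2$, and let $j\ge\log u$. In the linear model, $e_s$ is $L^je_{s-j}$ plus a function of the noises $U_v,V_{v+1}$ with $v\ge s-j$. These noises are independent of $Y_{<s-j}$.

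Let $J'$ be obtained from $J_{s,s+k}$ by setting $e_{s-j}=0$. Then $J'$ is independent of $Y_{<s-j}$. Outside an event of probability $Cu^{-p}$, both $J_{s,s+k}$ and $\log\mathcal I_{s,s+k}$ are within $C\Lambda^{3/2}$ of $J'$. By Markov's inequality, the conditional probability of this exceptional event given $Y_{<s-j}$ is at most $u^{-p/2}$, with probability $1-O(u^{-p/2})$. The second part of (A.7) now gives (A3b). ∎

### A.3 Condition (A3) under (P2)

Recall that $p_V(v)$ is bounded above and below by multiples of $(1+|v|)^{-d-\alpha}$.

*Upper bound.* For $t>s$, the density $\pi$ of $X_s$ given $Y_{<t}$ is proportional to
$$\eta_s(x)\,p_U(Y_s-H_s(x))\int p_V(x'-F_{s+1}(x))\,h_{s+1,t}(x')\,dx' .$$
The density $\eta_s$ is a mixture of translates of $p_V$. If $p_U$ is Student, each of the three factors varies by a bounded factor on the unit ball around $X_s$. Hence $\pi(X_s)\le C$.

If $p_U$ is Gaussian, the same holds on the ball of radius $1/(1+|U_s|)$, so $\pi(X_s)\le C(1+|U_s|)^d$. This variable has moments of all orders.

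Since $\mathcal I_{s,t}=\pi(X_s)/\eta_s(X_s)$, the bound (A.3) gives (A3a) with $1/\kappa=\alpha/(d+\alpha)$.

*Lower bound.* Let $R$ be large, and set
$$\mathcal A=\{x:R\le|x-\bar x_s|\le2R\},\qquad \Omega=\{X_s\in\mathcal A,\ |U_{s-1}|\le1,\ |U_s|\le1\}.$$
On $\Omega$, the observation $Y_s$ lies in the unit neighborhood $\mathcal T$ of $H_s(\mathcal A)$. Conversely, $Y_s\in\mathcal T$ forces $|X_s-\bar x_s|\ge R/2$ or $|U_s|\ge cR$. By (A.2),
$$\mathbb P(\Omega\mid Y_{<s-1})\ge cR^{-\alpha},\qquad \mathbb P(Y_s\in\mathcal T\mid Y_{<s-1})\le CR^{-\alpha}.$$

Given $Y_{<s}$, the law of $Y_s$ restricted to $\Omega$ has a density at most $CR^{-d-\alpha}$. Indeed, the density of $X_s$ on $\Omega$ has this bound, and the sets $\{x:|y-H_s(x)|\le1\}$ have bounded volume.

Let $p_s$ be the density of $Y_s$ given $Y_{<s}$. The volume of $\{y\in\mathcal T:p_s(y)>\lambda\}$ is at most $\mathbb P(Y_s\in\mathcal T\mid Y_{<s})/\lambda$. Hence
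$$\mathbb P(\Omega,\ p_s(Y_s)>\lambda\mid Y_{<s-1})\le CR^{-d-2\alpha}/\lambda .$$
Take $\lambda=C'R^{-d-\alpha}$ with $C'$ large. As $\mathcal I_{s,s+1}=p_U(U_s)/p_s(Y_s)$, we get, almost surely,
$$\mathbb P(\mathcal I_{s,s+1}>cR^{d+\alpha}\mid Y_{<s-1})\ge cR^{-\alpha}.$$
This gives (A3b) with $k=1$, and completes the proof of Theorem 5.1. ∎

### A.4 Proof of Theorem 5.2

We construct a rare event on which the descendants of one particle carry almost all the weight, far from the exact filter. The *energy* of a value of a centered Gaussian vector is half its squared Mahalanobis norm. By (A.6), $J_{v,w}(e,\iota)$ is at most $\rho_{w-v}$ times the energy of $(e,\iota)$.

*Step 1: the deviation.* Let $k$ be the smallest integer for which $\rho_k$ exceeds a fixed threshold just below $\rho$. Put $\lambda=\rho_k>\rho_{k-1}$ and $t=s+k$. Choose $e^*\ne0$ with $PO_ke^*=\lambda^2e^*$, and set
$$\iota^*_{s+i}=\lambda^{-1}AL^ie^*\quad(0\le i<k),\qquad \iota^*_v=0\quad(v<s).$$
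For these innovations, $Pb_{s,t}=\lambda e^*$. A direct computation shows that the energy of $(e_s,\iota)=(e^*,\iota^*)$ is $\mathsf E=|e^*|_P^2/(1+\lambda)$, and that $J_{s,t}(e^*,\iota^*)=\lambda\mathsf E$. The conditional energy of $e_s$ given $\iota$ is a fraction $(1-\lambda)/2$ of $\mathsf E$.

Let $e^*_v=\mathbb E[e_v\mid e_s=e^*,\iota=\iota^*]$. The whole path $(e^*_v,\iota^*_v)$ has energy $\mathsf E$. For $v<s$ we have $e^*_v=P(L^\top)^{s-v}P^{-1}e^*$, which decays exponentially.

We claim that, for some $c_2>0$,
$$J_{v,w}(e^*_v,\iota^*)\le(1-c_2)\lambda\mathsf E\qquad\text{for }v<w\le t,\ (v,w)\ne(s,t). \tag{A.8}$$
If $v\ge s$, then $w-v<k$, and the left side is at most $\rho_{k-1}\mathsf E$.

If $v<s$, then (A.4) bounds the conditional canonical correlations of $e_v$ and $e_s$ given $\iota$ away from one. The energy of $(e^*_v,\iota^*)$ is thus at most $(1-c)\mathsf E$, with $c$ independent of $k$. Taking the threshold above $(1-c)\rho$ proves (A.8).

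We also need the displacement at time $t-1$. We have
$$\mathrm{Cov}(X_{t-1},X_s\mid Y_{<t})=(I+PA^\top\Sigma_U^{-1}A)^{-1}L^{k-1}P .$$
When $\iota=\iota^*$, conditioning further on $e_s=e^*$ therefore shifts the mean of $X_{t-1}$ by
$$(1+\lambda)^{-1}(I+PA^\top\Sigma_U^{-1}A)^{-1}L^{k-1}e^*\ne0 . \tag{A.9}$$
This vector is nonzero because $L^{k-1}e^*=0$ would give $PO_{k-1}e^*=\lambda^2e^*$, contradicting $\rho_{k-1}<\lambda$.

Scale $e^*$ so that $\lambda\mathsf E=1+\gamma$, with $\gamma>0$ small.

*Step 2: the tubes.* Let $\Lambda^2=\log N$, $j=\lceil\Lambda^{1/2}\rceil$ and $s_0=s-j\ge2$. Condition on $Y_{<s_0}$ and on the generations before $s_0$, and suppose that $\widehat\eta^N_{s_0-1}(\mathcal B_{s_0-1})>\theta$. Then $\nu_{s_0}$ has a density at least $c$ on the ball of radius $2$ around $m_{s_0}$.

Consider the observations and the paths $x$ that satisfy
$$|\iota_v-\Lambda\iota^*_v|\le1,\qquad |x_v-m_v-\Lambda e^*_v|\le1,\qquad s_0\le v<t . \tag{A.10}$$
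For these, (A.5), (A.8) and (A.9) give, if $\gamma$ is small enough,
$$h_{s,t}(x_s)=N^{1+\gamma+o(1)},\qquad \bar Q_{s,t-1}(\bar G_{t-1}1_{\mathcal B_{t-1}})(x_s)\le N^{1-c},\qquad h_{v,w}(x_v)\le N^{1-c}, \tag{A.11}$$
the last bound holding for all the pairs in (A.8) with $v\ge s_0$.

Moreover, $\sup_eJ_{s_0,w}(e,\iota)=\frac12b_{s_0,w}^\top O_{w-s_0}^+b_{s_0,w}$. The pseudo-inverses $O_i^+$ are uniformly bounded, since the $O_i$ increase and their ranges stabilize. Also $|b_{s_0,w}|\le C(1+\Lambda e^{-cj})$. Hence
$$\nu_{s_0}(h_{s_0,w})\le C,\qquad s_0\le w\le t . \tag{A.12}$$

*Step 3: a frozen ancestral line.* Fix observations satisfying (A.10). Define the path measure
$$\mathsf G(dx)=\nu_{s_0}(dx_{s_0})\,\bar Q_{s_0+1}(x_{s_0},dx_{s_0+1})\cdots\bar Q_{t-1}(x_{t-2},dx_{t-1})\,\bar G_{t-1}(x_{t-1}).$$
Let $\mathbb P_x$ be the law of the system in which one ancestral line is frozen at $x$, while the other $N-1$ particles of each generation are drawn as usual.

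We use the following identity (Andrieu, Doucet and Holenstein, 2010). Weight the law of the ordinary system by $W_{s_0,t}$, and mark one line with probability proportional to its final potential. Up to labels, the resulting measure is $\mathsf G(dx)\,\mathbb P_x$.

Under $\mathbb P_x$, the conditional mean of $\eta^N_v(\varphi)$ is at most $\nu_v(\varphi)+\varphi(x_v)/N$, for $\varphi\ge0$. Iterating, we get for $0\le f\le1$
$$\mathbb E_x\big[W_{s_0,w}\,\widehat\eta^N_{w-1}(f)\big]\le\nu_{s_0}(h_{s_0,w})+\frac1N\sum_{s_0\le v<w}\mathbb E_x[W_{s_0,v}]\ \bar Q_{v,w-1}(\bar G_{w-1}f)(x_v).$$
By (A.11), (A.12) and induction, $\mathbb E_xW_{s_0,w}\le C$ for $w<t$. It follows that
$$\mathbb E_xW_{s_0,t}\le N^{\gamma+o(1)},\qquad \mathbb E_x\big[W_{s_0,t}\,\widehat\eta^N_{t-1}(\mathcal B_{t-1})\big]\le C . \tag{A.13}$$

*Step 4: a lower bound on $W_{s_0,t}=W_{s_0,s}W_{s,t}$.* Let $\mathcal D_v$ be the unit ball around $m_v$. For $s_0\le v<s$ we have $|\iota_v|\le1$, so $\bar G_v\le C$ everywhere and $\bar G_v\ge c$ on $\mathcal D_v$. Hence both $w_v$ and $\nu_{v+1}(\mathcal D_{v+1})$ are at least $c\,\eta^N_v(\mathcal D_v)$.

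By Chernoff's bound, with $\mathbb P_x$-probability $1-o(1)$, we have $\eta^N_v(\mathcal D_v)\ge c^{v-s_0+1}$ for all these $v$. On that event,
$$W_{s_0,s}\ge e^{-Cj^2}=N^{-o(1)} .$$

Let $W'\le W_{s,t}$ be the part of $W_{s,t}$ carried by the descendants of the marked particle $x_s$. Under the ordinary dynamics after time $s$, its mean is $h_{s,t}(x_s)/N=N^{\gamma+o(1)}$.

Draw the rest of the frozen line from its posterior law given $X_s=x_s$. By the identity of Step 3, applied from time $s$, the later generations then follow the ordinary dynamics biased by $W'$. So the event $W'\le N^{3\gamma/4}$ has probability at most $N^{-\gamma/4+o(1)}$. The rest of the line satisfies (A.10) with probability at least $c$, and the same bound therefore holds conditionally on (A.10).

We combine these estimates with (A.13) and Markov's inequality. If $x$ is drawn from $\mathsf G$ restricted to (A.10) and normalized, then with probability $1-o(1)$,
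$$N^{\gamma/2}\le W_{s_0,t}\le N^{2\gamma}\qquad\text{and}\qquad\widehat\eta^N_{t-1}(\mathcal B_{t-1})\le N^{-\gamma/4}.$$

*Step 5: conclusion.* Undo the weighting by $W_{s_0,t}$. For observations satisfying (A.10), the ordinary system has $\widehat\eta^N_{t-1}(\mathcal B_{t-1})\le\theta$ with probability at least
$$\tfrac12N^{-2\gamma}\,\mathsf G\big(x\text{ satisfies (A.10)}\big).$$

Integrate the last factor over these observations. The result is the probability that the state-space model, started from $\nu_{s_0}$ at time $s_0$, satisfies both parts of (A.10). Since $\Lambda e^*_{s_0}=o(1)$, this probability is at least
$$\exp(-\Lambda^2\mathsf E-Cj\Lambda)=N^{-(1+\gamma)/\lambda-o(1)} .$$

Thus, as long as the event of the theorem has not occurred, each new block of $j+k$ steps produces it with conditional probability at least $N^{-(1+\gamma)/\lambda-2\gamma-o(1)}$. Choose $\lambda$ close to $\rho$, and then $\gamma$ small, so that this exceeds $N^{-1/\rho-\varepsilon/2}$. There are $N^{1/\rho+\varepsilon-o(1)}$ blocks before time $N^{1/\rho+\varepsilon}$, and the theorem follows. ∎
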